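# The sample size threshold of nonparametric maximum likelihood in compact Gaussian shift experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider Gaussian shift experiments indexed by compact GC subsets $\Theta_n$ of a Hilbert space, with Gaussian widths $w_n$ and diameters bounded away from zero and infinity. The nonparametric maximum likelihood estimator of the mixing distribution, based on $n$ observations, is uniformly consistent in the $L_1$ distance between mixture densities if and only if $ne^{-w_n}\to\infty$. The same condition is necessary and sufficient for asymptotic optimality of the plug-in compound rule. The posterior mean under a suitable hyperprior needs only $n/w_n^2\to\infty$. On a Sobolev ellipsoid of smoothness $s>1/2$, maximum likelihood attains the minimax rate. For $s<1/2$, no nonrandom restriction of its support gives a uniform rate better than logarithmic. For the unrestricted estimator in $\Re^d$ and uniformly bounded true shifts, the threshold is $d=2\ln n$ to first order.

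*MSC:* Primary 62G20, 62C25; secondary 62C12, 62F15, 60G15

*Keywords:* Compound decision; Consistency; Gaussian width; GB subset; GC subset; Hyperprior; Mixture; Nonparametric maximum likelihood

## 1. Introduction

This paper determines how many observations the nonparametric maximum likelihood estimator (NPMLE hereafter) needs in order to learn the mixing distribution in a Gaussian shift experiment. Since Robbins (1950, 1951), compound decision theory has had two general ways of learning that distribution: maximizing the mixture likelihood, and integrating it against a hyperprior. Majumdar (2007) proved that the second is uniformly consistent on every norm compact subset of a Hilbert space, provided the hyperprior has full support. We show that the first has an exact sample size threshold, exponential in the Gaussian width of the parameter set, whereas a quadratic sample size suffices for a posterior mean.

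We use the following conventions. The integral of $f$ with respect to $P$ is written $Pf$, and a set also denotes its indicator. The norm of $L_q(\mu)$ is $\|\cdot\|_q$, Hilbert space norms carry no subscript, and $\delta_\theta$ is the point mass at $\theta$. The empirical measure of the observations is $\mathbb P_n$. Positive constants $C,c$ may change from line to line.

Let $\{P_\theta:\theta\in H\}$ be the Gaussian shift experiment on a real separable Hilbert space $H$, with densities $p_\theta$ relative to $\mu:=P_0$. For $\Theta\subset H$, let $\Omega$ be the set of Borel probabilities on $\Theta$. For $\nu,\pi\in\Omega$, let $P_\nu$ be the mixture with density $p_\nu:=\int p_\theta\,d\nu$, and put $\rho(\nu,\pi):=\|p_\nu-p_\pi\|_1$.

We work in the product of mixtures model of Majumdar (2007). The observations $x_i\sim P_{\omega_i}$, $i\le n$, are independent, and the target is $\bar\omega:=n^{-1}\sum\omega_i$. Equal $\omega_i$ give the empirical Bayes model. Point masses $\omega_i=\delta_{\theta_i}$ give the compound model, in which $\bar\omega$ is the empirical distribution $G_n$ of the parameters. An NPMLE $\hat\nu$ is any measurable maximizer of $\prod_i p_\nu(x_i)$ over $\Omega$. Let $t_\nu:=\int\theta p_\theta\,d\nu/p_\nu$ be the Bayes rule against $\nu$. The maximum error of $\hat\nu$ and the maximum modified regret of its plug-in compound rule are

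$$\mathcal E_n(\Theta):=\sup_{\omega_1,\dots,\omega_n}E\rho(\hat\nu,\bar\omega),$$

$$\mathcal D_n(\Theta):=\sup_{\theta_1,\dots,\theta_n}\Big|\frac1n\sum_iE\big(\|t_{\hat\nu}(x_i)-\theta_i\|^2-\|t_{G_n}(x_i)-\theta_i\|^2\big)\Big|.$$

Our main result (Theorem 3.1 and Corollary 3.1) concerns compact GC sets whose diameters are bounded away from zero and infinity. It asserts that each of these quantities tends to zero exactly when

$$\ln n-w(\Theta)\to\infty,$$

where $w$ is the Gaussian width. No convexity, symmetry or bound on the dimension is assumed. For the unit ball of $\Re^d$, the NPMLE therefore needs $n\gg e^{\sqrt d}$, while a posterior mean needs only $n\gg d$ (Proposition 3.1).

Theorem 3.2 describes the failure. On a convex set with $n\ll e^{w}$, the NPMLE degenerates into the empirical distribution of the $n$ separate maximum likelihood estimates. This is the incidental parameter estimator of Neyman and Scott (1948), whose inconsistency the method of Kiefer and Wolfowitz (1956) was meant to repair. For a fixed compact set, maximum likelihood is uniformly consistent along all fine sieves if and only if the set is GB (Corollary 3.2). Section 4 treats smoothness classes, and Section 5 gives a risk bound with no condition on the diameter.

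The closest earlier results concern a fixed dimension $d$. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) obtained nearly parametric error and regret bounds. Wang and Li (2026) established the sharp squared Hellinger rate $(\ln n)^d/n$ for sub-Gaussian mixing distributions. Han, Shen and Wu (2026) showed that the NPMLE has few atoms. Bounds of order $(\ln n)^d/n$ are uninformative once $d$ exceeds $\ln n/\ln\ln n$. Doss et al. (2023) found the optimal dependence on $d$ for mixtures with a fixed number of components, using other estimators. On the line, Ignatiadis and Kankanala (2026), extending Datta (1991), showed that hierarchical Bayes rules match the Jiang–Zhang regret rate and that the plug-in rule is inadmissible.

For a single Gaussian shift, the role of the width in maximum likelihood goes back to Tsirelson (1982); see also Chatterjee (2014). Birgé and Massart (1993) found that minimum contrast estimators can have suboptimal polynomial rates below smoothness $1/2$. The loss for mixtures is more severe, and it has a different cause. An atom of mass $1/n$ fitted to one observation contributes about $e^w/n$ to the likelihood of that observation. Our proofs show that such atoms are the only obstruction to consistency, and that they produce a bias whenever $e^w/n$ stays away from zero.

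## 2. The Gaussian shift experiment and the likelihood equations

Under $\mu$, the observation is an isonormal process $x(\theta)$, that is, a centered Gaussian process with covariance $\langle\theta,\eta\rangle$. The densities are $p_\theta=\exp(x(\theta)-\|\theta\|^2/2)$. In the product of mixtures model we may write

$$x_i(\theta)=\langle\theta_i,\theta\rangle+z_i(\theta),\tag{2.1}$$

where $\theta_i\sim\omega_i$, the $z_i$ are isonormal, and all are independent.

The width $w(T)$ is the supremum of $\mu\max_{\theta\in F}x(\theta)$ over finite $F\subset T$. Following Dudley (1967), a set is GB if its width is finite, and a compact set is GC if the process has a version continuous on it. Finite sets and compact subsets of $\Re^d$ are GC. We always use the continuous version, so that maximizers exist and can be chosen measurably. Translating $\Theta$ changes neither its width nor any of our risks.

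We use three standard tools (see Ledoux and Talagrand, 1991).

*Concentration.* Let $\xi$ be the supremum of a bounded separable centered Gaussian process with variances at most $\sigma^2$. Each of the events $\{\pm(\xi-E\xi)\ge t\}$ has probability at most $e^{-t^2/2\sigma^2}$.

*Sudakov's inequality.* The size $N(T,\delta)$ of a smallest $\delta$-net in $T$ satisfies $\ln N(T,\delta)\le Cw(T)^2/\delta^2$.

*Symmetrization and contraction.* With independent random signs $\epsilon_i$, put $\operatorname{Rad}\mathcal F:=E\sup_{f\in\mathcal F}|n^{-1}\sum\epsilon_if(x_i)|$. Then $E\sup_f|\mathbb P_nf-E\mathbb P_nf|\le2\operatorname{Rad}\mathcal F$. Passing to mixtures of members of $\mathcal F$ does not increase $\operatorname{Rad}\mathcal F$. If every $\varphi(x,\cdot)$ is $b$-Lipschitz, then

$$\operatorname{Rad}\{\varphi(\cdot,f(\cdot)):f\in\mathcal F\}\le2b\operatorname{Rad}\mathcal F+n^{-1/2}\sup_x|\varphi(x,0)|.$$

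These inequalities require independence but not identical distributions.

From now on, $P:=P_{\bar\omega}$, $p:=p_{\bar\omega}$ and $M:=\sup_{\theta\in\Theta}p_\theta$. Note that $E\mathbb P_nf=Pf$ and $P\{p<\tau\}\le\tau$. Differentiating the log likelihood at $\hat\nu$ gives the gradient inequality of Lindsay (1983):

$$\mathbb P_n(p_\pi/p_{\hat\nu})\le1\qquad\text{for all }\pi\in\Omega.\tag{2.2}$$

Equality holds at $\pi=\hat\nu$, and hence at $\delta_\theta$ for $\hat\nu$-almost every $\theta$. Let $\hat\nu_i$ be the posterior given $x_i$ under the prior $\hat\nu$. It follows that

$$p_{\hat\nu}(x_i)\ge M(x_i)/n,\qquad \hat\nu=n^{-1}\sum_i\hat\nu_i.\tag{2.3}$$

Put $h(\nu):=\|\sqrt{p_\nu}-\sqrt p\|_2$, so that $\rho(\nu,\bar\omega)\le2h(\nu)$, and put $g_\nu:=(p_\nu-p)/(p_\nu+p)$. The next lemma is the basic inequality for convex models of van de Geer (1996).

**Lemma 2.1.** *For every $\nu$ on the segment from $\bar\omega$ to $\hat\nu$, we have $h(\nu)^2\le2(\mathbb P_n-P)g_\nu$.*

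**Proof.** Since $g_{\hat\nu}\ge(1-p/p_{\hat\nu})/2$, (2.2) gives $\mathbb P_ng_{\hat\nu}\ge0$. This extends to the segment, because $g_\nu$ is concave in $\nu$ and $g_{\bar\omega}=0$. Finally, $-2Pg_\nu=\mu[(p_\nu-p)^2/(p_\nu+p)]\ge h(\nu)^2$. □

Define

$$\Delta_k(\nu):=(k!)^{-1/2}\int\theta^{\otimes k}\,d(\nu-\bar\omega),\qquad V_\nu:=\int(1,\theta)\,p_\theta\,d(\nu-\bar\omega).$$

Thus $\Delta_1(\nu)$ is the difference of the means, and $V_\nu$ takes values in $\Re\oplus H$.

**Lemma 2.2.** *Suppose $\|\theta\|\le R$ on $\Theta$. Then $\mu p_\nu^q\le e^{q(q-1)R^2/2}$ for $q\notin(0,1)$. With $C=C(R)$,*

$$\|\Delta_1(\nu)\|+\mu\|V_\nu\|^2\le C\rho(\nu,\bar\omega)^{1/3}.$$

**Proof.** The moment bound is Jensen's inequality. Interpolation between $L_1$ and $L_4$ then gives $\|p_\nu-p\|_2\le C\rho^{1/3}$. Since $\mu(p_\theta p_\eta)=e^{\langle\theta,\eta\rangle}$,

$$\|p_\nu-p\|_2^2=\sum_k\|\Delta_k\|^2,\qquad\mu\|V_\nu\|^2=\sum_k(1+k)\|\Delta_k\|^2.$$

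Apply the Cauchy–Schwarz inequality to the last sum, using $\sum(1+k)^2\|\Delta_k\|^2\le C$. □

## 3. The threshold and its consequences

In this section, constants depend only on $R$ unless stated otherwise.

**Theorem 3.1.** *Let $\Theta$ be a compact GC set of width $w$ and diameter at most $R$, and put $\lambda:=e^w/n$.*

(a) *There is an absolute constant $\gamma>0$ such that $\mathcal E_n(\Theta)+\mathcal D_n(\Theta)\le C\lambda^\gamma$.*

(b) *Suppose that the diameter is at least $R_0>0$ and that $\lambda\ge\lambda_*>0$. There are $c>0$ and $n_0$, depending only on $(R_0,R,\lambda_*)$, such that for $n\ge n_0$ some $\eta\in\Theta$ has the following property. With $P_\eta^n$-probability at least $1/2$, every NPMLE satisfies*

$$\rho(\hat\nu,\delta_\eta)\ge c\qquad\text{and}\qquad n^{-1}\sum_i\|t_{\hat\nu}(x_i)-\eta\|^2\ge c.$$

*The point $\eta$ can be chosen from any given pair of points realizing the diameter.*

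The proof rests on the fact that a shift can fit one observation far better than it can fit two. Put $L:=n^{1/8}$, $q_\theta:=p_\theta\wedge L$ and $q_\nu:=\int q_\theta\,d\nu$.

**Lemma 3.1.** *Let $\Theta$ be as in Theorem 3.1, with $0\in\Theta$, and let $n\ge n_0(R)$.*

(i) *Suppose $w\le4\ln n$. With probability at least $1-n^{-2}$, every $\theta\in\Theta$ has $p_\theta(x_i)>L$ for fewer than $1600$ indices $i$. Moreover, $\operatorname{Rad}\{q_\theta q_\eta:\theta,\eta\in\Theta\}\le Cn^{-1/5}$.*

(ii) *For any $w$, with probability at least $1-Cn^{-1/10}$, every $\theta\in\Theta$ satisfies*

$$\sum_ip_\theta(x_i)-\max_ip_\theta(x_i)\le nPp_\theta+C(n+e^w)^{0.97}.$$

**Proof.** By (2.1),

$$|\ln p_\theta(x_i)-z_i(\theta)|=\tfrac12\big|\|\theta_i\|^2-\|\theta-\theta_i\|^2\big|\le R^2/2.\tag{3.1}$$

A sum of $k$ of the processes $z_i$ is $\sqrt k$ times an isonormal process. By concentration, its supremum exceeds $\sqrt k\,w+2kR\sqrt{\ln n}$ with probability at most $n^{-2k}$. There are at most $n^k$ such sums. Hence, with probability at least $1-n^{-k}$, the $k$th largest of the numbers $p_\theta(x_i)$ is at most

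$$L_k:=\exp\big(w/\sqrt k+R^2/2+2R\sqrt{\ln n}\big),$$

simultaneously for all $\theta$. If $w\le4\ln n$ and $n$ is large, then $L_{1600}\le L$. This proves the first assertion of (i).

Next, (2.1) gives $\operatorname{Rad}\{\ln p_\theta\}\le C(1+w)/\sqrt n$. Apply contraction with $u\mapsto u\wedge\ln L$, and then with $u\mapsto e^u\wedge L^2$ to the sum of two truncated logarithms. We obtain $\operatorname{Rad}\{q_\theta q_\eta\}\le CL^2(1+w)/\sqrt n$, which completes (i). Since $q_0=1$, this bound also covers the class $\{q_\theta\}$.

For (ii), note that $L_2\le C(n+e^w)^{0.72}$. If $w>4\ln n$, the left side is at most $nL_2\le e^{w/4}L_2$. Otherwise it is at most $\sum_iq_\theta(x_i)+1600L_2$. In that case (i) and Markov's inequality give $\sum_iq_\theta(x_i)\le nPp_\theta+n^{9/10}$ for all $\theta$, with the required probability. □

**Proof of Theorem 3.1(a).** Translate so that $0\in\Theta$. Since $\lambda\ge1/n$ and both risks are bounded, we may assume that $\lambda\le1$ and $n$ is large.

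By (3.1) and concentration, $EM(x_i)\le Ce^w$. So $M(x_i)>n\sqrt\lambda$ has probability at most $C\sqrt\lambda$. On the event in Lemma 3.1(i), the remaining indices contribute at most $1600\sqrt\lambda$ to $\mathbb P_n(p_\theta-q_\theta)$, for every $\theta$. Together with $(p_\theta-q_\theta)^2\le p_\theta^4/L^2$, this gives

$$E\sup_\nu\mathbb P_n[(p_\nu-q_\nu)\wedge1]\le C\sqrt\lambda,\qquad\sup_\nu P(p_\nu-q_\nu)^2\le C/L^2.\tag{3.2}$$

For $0<\tau\le1$, let $\tilde g_\nu:=\{p\ge\tau\}(q_\nu-p)/(q_\nu+p)$. This is a $(2/\tau)$-Lipschitz function of $q_\nu$, and

$$|g_\nu-\tilde g_\nu|\le\{p<\tau\}+(2/\tau)[(p_\nu-q_\nu)\wedge1].$$

Lemma 2.1, Lemma 3.1(i), contraction and (3.2) yield $Eh(\hat\nu)^2\le C(\tau+\lambda^{1/8}/\tau)$. Taking $\tau=\lambda^{1/16}$,

$$E\rho(\hat\nu,\bar\omega)^2\le C\lambda^{1/16}.\tag{3.3}$$

To bound the regret, we must evaluate the rule at the observations that determine $\hat\nu$. Define $\tilde V_\nu$ as $V_\nu$, with $q_\theta$ in place of $p_\theta$. Lemma 2.2 and the Cauchy–Schwarz inequality give $P\|V_\nu\|^2\le C\rho^{1/6}$. Hence $P\|\tilde V_\nu\|^2\le C(\rho^{1/6}+L^{-2})$. Also,

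$$\|\tilde V_\nu\|^2=\iint(1+\langle\theta,\eta\rangle)\,q_\theta q_\eta\,d(\nu-\bar\omega)(\theta)\,d(\nu-\bar\omega)(\eta),$$

so Lemma 3.1(i) gives $E\sup_\nu|(\mathbb P_n-P)\|\tilde V_\nu\|^2|\le Cn^{-1/5}$. Combining these bounds with (3.2) and (3.3), we get

$$E\,\mathbb P_n(\|V_{\hat\nu}\|\wedge1)\le C\lambda^{2\gamma}$$

for an absolute $\gamma\in(0,1/32)$. Finally,

$$p\,(t_\nu-t_{\bar\omega})=\int\theta p_\theta\,d(\nu-\bar\omega)-t_\nu(p_\nu-p),$$

and therefore $\|t_\nu-t_{\bar\omega}\|\le C\{p<\tau\}+C(\|V_\nu\|\wedge1)/\tau$. With $\tau=\lambda^\gamma$, this gives $E\,\mathbb P_n\|t_{\hat\nu}-t_{\bar\omega}\|\le C\lambda^\gamma$. The absolute modified regret is at most $2R$ times the left side. □

**Proof of Theorem 3.1(b).** We show that an NPMLE concentrated near the true shift would have nearly constant fitted values, and that this contradicts (2.2).

*Step 1: the true shift.* Take two points realizing the diameter. Their bisecting hyperplane cuts $\Theta$ into two closed parts. By concentration, one part, say $\Theta'$, has width at least $w-C$. Let $\eta$ be the endpoint outside $\Theta'$. Translate so that $\eta=0$, and call the other endpoint $v$. Since $\|\theta-v\|\le\|v\|$ on $\Theta$,

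$$\langle\theta,v\rangle\ge\|\theta\|^2/2\ \text{ on }\Theta,\qquad\langle\theta,v\rangle\ge R_0^2/2\ \text{ on }\Theta'.\tag{3.4}$$

Under $P_{tv}$ with $t>0$, we have $\ln M\ge\sup_{\Theta'}z+tR_0^2/2-R^2/2$ for an isonormal $z$. Thus $P_{tv}\{M\ge3e^w\}\ge1/2$ for some $t=t(R_0,R)$. The Cauchy–Schwarz inequality gives

$$\mu\{M\ge3n\lambda\}\ge\beta:=e^{-t^2R^2}/4.\tag{3.5}$$

From here on the observations have law $\mu$. Choose $0<\kappa<\beta/40$ so small that

$$2\kappa+(40\kappa e^{R^2})^{1/2}<\lambda_*,\tag{3.6}$$

and put $\tau:=\kappa^3$. For $\delta>0$, define

$$T:=\{\theta\in\Theta:\|\theta\|\le\delta\},\qquad\lambda_T:=e^{w(T)}/n\le\lambda,\qquad a:=1+\lambda_T.$$

Let $\xi_i$ and $\zeta_i$ be functions of $x_i$ that maximize $p_\theta(x_i)$ over $T$ and over $\Theta$, respectively. Put $\pi:=n^{-1}\sum\delta_{\xi_i}$.

*Step 2: three events.* If $\delta$ is small and then $n$ is large, both in terms of $(R_0,R,\lambda_*)$, each of the following holds with probability at least $0.9$.

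(A) For every $\theta\in T$, $\ \sum_jp_\theta(x_j)-\max_jp_\theta(x_j)\le n+\tau na$.

(B) All but $\tau n$ indices $j$ satisfy $p_{\xi_j}(x_j)\le(1+\tau)n\lambda_T$ and $p_\pi(x_j)\ge(1-\tau)a$.

(C) At least $\beta n/2$ indices $i$ satisfy

$$M(x_i)\ge3n\lambda,\qquad\frac1n\sum_{j\ne i}p_{\zeta_i}(x_j)\ge1-\kappa,\qquad\frac1n\sum_{j\ne i}p_{\zeta_i}(x_j)^2\le2e^{R^2}.$$

For (A), apply Lemma 3.1(ii) to $T$. For (B), concentration gives $E|\ln p_{\xi_j}(x_j)-w(T)|\le C\delta$. When $i\ne j$, independence gives $E|p_{\xi_i}(x_j)-1|\le(e^{\delta^2}-1)^{1/2}$. So each index fails (B) with probability at most $\tau/10$, and Markov's inequality applies.

For (C), the first condition defines independent events, each of probability at least $\beta$ by (3.5). Conditionally on $x_i$, the other two conditions fail with probability at most $C/(n\kappa^2)$, by Chebyshev's inequality.

*Step 3: on these events, $\hat\nu(T^c)>\tau^2$.* Suppose not. By (2.3), all but $\tau n$ indices satisfy $\hat\nu_j(T)\ge1-\tau$. Let $J$ consist of those which also satisfy the inequalities in (B). Then $|J|\ge(1-2\tau)n$.

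The sum of nonnegative numbers minus their maximum cannot increase when terms are deleted. So (A) and (B) give $\sum_{j\in J}p_\theta(x_j)\le(1+2\tau)na$ for all $\theta\in T$. Integrate this against $\hat\nu$ over $T$, and separately apply (2.2) to $\pi$. With $y_j:=p_{\hat\nu}(x_j)/a$, the results are

$$\frac1n\sum_{j\in J}y_j\le\frac{1+2\tau}{1-\tau},\qquad\frac1n\sum_{j\in J}\frac1{y_j}\le\frac1{1-\tau}.$$

Adding them, we find $n^{-1}\sum_J(y_j-1)^2/y_j\le9\tau$. Each index with $y_j>1+\kappa$ contributes at least $\kappa^2/2$ to this sum. Hence $I:=\{j:y_j\le1+\kappa\}$ omits at most $20\kappa n<\beta n/2$ indices.

Some $i\in I$ therefore satisfies the conditions in (C). Apply (2.2) to $\delta_{\zeta_i}$, and use the Cauchy–Schwarz inequality on the omitted indices:

$$(1+\kappa)(1+\lambda)\ge\frac1n\sum_{j\in I}p_{\zeta_i}(x_j)\ge3\lambda+1-\kappa-(40\kappa e^{R^2})^{1/2}.$$

This contradicts (3.6).

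*Step 4: the bias.* By Step 3 and (3.4), the mean of $\hat\nu$ has norm at least $\tau^2\delta^2/(2R)$, with probability at least $0.7$. Lemma 2.2 gives the lower bound on $\rho$. By (2.3), that mean equals $n^{-1}\sum t_{\hat\nu}(x_i)$, so Jensen's inequality gives the other bound. □

**Corollary 3.1.** *Let $\Theta_n$ be compact GC sets with diameters bounded away from zero and infinity. For any choice of NPMLEs, the following are equivalent:*

$$\mathcal E_n(\Theta_n)\to0;\qquad\mathcal D_n(\Theta_n)\to0;\qquad\ln n-w(\Theta_n)\to\infty.$$

**Proof.** Part (a) shows that the third condition implies the others. If it fails, part (b) applies along a subsequence. At the constant parameter sequence $(\eta,\dots,\eta)$, the rule $t_{G_n}$ has zero risk, so both other conditions fail. □

On a compact set that is not GC, a maximizer need not exist, and one maximizes over priors on finite subsets. Call finite sets $\Theta_n\subset\Theta$ a *fine sieve* if they are $o(n^{-1/2})$-nets of $\Theta$. The error is still maximized over all mixing sequences on $\Theta$.

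**Corollary 3.2.** *Let $\Theta$ be compact. The NPMLE is uniformly consistent along every fine sieve if and only if $\Theta$ is GB. If $\Theta$ is not GB, then along some fine sieve it is inconsistent at a fixed point mass.*

**Proof.** Rounding every $\theta_i$ to the sieve changes the joint law of the observations by $o(1)$ in total variation. It also changes $\bar\omega$ by $o(1)$ in $\rho$. So Theorem 3.1(a) gives consistency when $w(\Theta)<\infty$. Otherwise, choose a fine sieve that has $w(\Theta_n)\ge\ln n$ and contains a fixed pair realizing the diameter. Theorem 3.1(b) selects one member of that pair infinitely often. □

**Theorem 3.2.** *Let $\Theta_n$ be compact GC sets of bounded diameter with $ne^{-w(\Theta_n)}\to0$. Uniformly in the mixing sequence, $\hat\nu$ has at least $(1-o_P(1))n$ support points. If the sets are also convex, and $\hat\theta(x)$ maximizes $p_\theta(x)$ over $\Theta_n$, then uniformly*

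$$E\,\frac1n\sum_i\int\|\theta-\hat\theta(x_i)\|^2\,d\hat\nu_i(\theta)\to0.$$

In the convex case, $\hat\nu$ thus merges in Wasserstein distance with $n^{-1}\sum\delta_{\hat\theta(x_i)}$. The compound rule merges in mean square with $\hat\theta(x_i)$, which makes no use of the other observations.

**Proof.** Translate so that $0\in\Theta_n$. Let $S_i$ be the set of $\theta$ for which $i$ is the first index maximizing $p_\theta(x_i)$. These sets partition $\Theta_n$. Put

$$b_i:=\int_{S_i^c}p_\theta(x_i)\,d\hat\nu,\qquad e_i:=1\wedge\frac{nb_i}{M(x_i)},\qquad r_i(\theta):=\frac{p_\theta(x_i)}{M(x_i)}.$$

By Lemma 3.1(ii), $\sum b_i=o_P(e^w)$. For every $t>0$,

$$\bar e:=n^{-1}\sum e_i\le\mathbb P_n\{M<te^w\}+\sum b_i/(te^w).$$

The variables $\ln M(x_i)-w$ are uniformly tight, so $E\bar e\to0$.

By (2.3), $d\hat\nu_i/d\hat\nu\le nr_i$. Therefore $\hat\nu_i(S_i^c)\le e_i$ and $n\int_{S_i}r_i\,d\hat\nu\ge1-e_i$. In particular, at least $n(1-\bar e)$ of the sets $S_i$ have positive mass. Moreover,

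$$\frac1n\sum_i\int(1-r_i)\,d\hat\nu_i\le\bar e+\sum_i\int_{S_i}(1-r_i)\,d\hat\nu\le2\bar e.$$

On a convex set, the continuous version of $x(\cdot)$ is almost surely affine. Strong concavity then gives $r_i(\theta)\le\exp(-\|\theta-\hat\theta(x_i)\|^2/2)$, and hence $1-r_i(\theta)\ge c\|\theta-\hat\theta(x_i)\|^2$. □

The exponential sample size is not needed by other estimators. The next bound combines Maurey's sampling argument with the square root device of Walker and Hjort (2001).

**Proposition 3.1.** *Let $\Theta$ be any compact set of diameter at most $R$, and let $0<\delta\le1$. There is a finitely supported hyperprior whose posterior mean $\hat\Lambda$ satisfies, for all mixing sequences,*

$$E\rho(\hat\Lambda,\bar\omega)^2\le C\Big(\delta^2+\frac{\ln N(\Theta,\delta)}{n\delta^2}\Big).$$

*For a suitable $\delta$, the error is thus at most $C(w(\Theta)^2/n)^{1/3}$ in mean square.*

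**Proof.** Assume $0\in\Theta$, and put $k:=\lceil\delta^{-2}\rceil$. Take the uniform hyperprior on the set $\mathcal N$ of empirical distributions of $k$-tuples from a smallest $\delta$-net.

Draw $k$ independent points from $\bar\omega$ and round them to the net. We have $\|p_\theta-p_\eta\|_4\le C\|\theta-\eta\|$, and the fourth moment bound for averages controls the sampling error. So some $\nu_*\in\mathcal N$ satisfies $\|p_{\nu_*}-p\|_4\le C\delta$. Consequently

$$P\ln(p/p_{\nu_*})\le\mu[(p-p_{\nu_*})^2/p_{\nu_*}]\le C\delta^2.$$

Let $\ell_\nu:=\prod_i(p_\nu/p)(x_i)$ and $S:=\sum_{\nu\in\mathcal N}\ell_\nu^{1/2}e^{nh(\nu)^2/2}$. The arithmetic–geometric mean inequality gives $E\ell_\nu^{1/2}\le(1-h(\nu)^2/2)^n$, so $ES\le|\mathcal N|$. The posterior weight $\alpha_\nu$ of $\nu$ satisfies $\alpha_\nu\le\alpha_\nu^{1/2}\le(\ell_\nu/\ell_{\nu_*})^{1/2}$. By Jensen's inequality,

$$\frac n2\sum_\nu\alpha_\nu h(\nu)^2\le\ln S-\tfrac12\ln\ell_{\nu_*}.$$

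Take expectations and use the convexity of $\rho^2$. For the last assertion we may assume $0<w(\Theta)^2\le n$. Apply Sudakov's inequality with $\delta^6=w(\Theta)^2/n$. □

## 4. Smoothness classes

Let $H=\ell_2$. Let $H_j$, $j\ge0$, be the span of the coordinates $l$ with $2^j\le l<2^{j+1}$, and let $\Pi_j$ be the projection onto it. The Sobolev ellipsoid $\Theta^s:=\{\theta:\sum_ll^{2s}\theta_l^2\le1\}$ satisfies $\|\Pi_j\theta\|\le2^{-js}$.

**Theorem 4.1.** (a) *Let $s>1/2$, and let $\Theta$ be a compact set on which $\|\Pi_j\theta\|\le B2^{-js}$ for all $j$. Then $\Theta$ is GC, and*

$$\mathcal E_n(\Theta)\le C(s,B)\,n^{-s/(2s+1)}.$$

*For $\Theta=\Theta^s$, no estimator has maximum error of smaller order.*

(b) *Let $0<s<1/2$, and compute $\hat\nu$ over the priors on any nonrandom compact GC set $\Theta_n\subset\Theta^s$. For $n\ge n_0(s)$,*

$$\sup_{\eta\in\Theta^s}P_\eta^n\rho(\hat\nu,\delta_\eta)\ge c(s)(\ln n)^{-6s/(1-2s)}.$$

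Since $\ln N(\Theta^s,\delta)\le C\delta^{-1/s}$, Proposition 3.1 gives a posterior mean with a polynomial rate for every $s>0$.

**Proof of (a).** Constants here depend on $(s,B)$. The series $\sum_j2^{-js}\|\Pi_jx\|$ has finite expectation, so $\Theta$ is GC. Put $\varepsilon_n:=n^{-s/(2s+1)}$. We will show that for $\delta\ge\varepsilon_n$,

$$\operatorname{Rad}\{(p_\nu-p)/p:h(\nu)\le\delta\}\le Cn^{-1/2}\delta^{1-1/(2s)}.\tag{4.1}$$

This implies the upper bound as follows. The function $g_\nu$ is a $2$-Lipschitz function of $(p_\nu-p)/p$ that vanishes at zero. If $h(\hat\nu)\ge\delta$, the segment in Lemma 2.1 contains a $\nu$ with $h(\nu)=\delta$. By contraction and Markov's inequality, this has probability at most $C(\varepsilon_n/\delta)^{1+1/(2s)}$. Integration over $\delta$ gives $Eh(\hat\nu)\le C\varepsilon_n$.

To prove (4.1), let $J_k$ be the $k$-fold Wiener integral divided by $\sqrt{k!}$. It is an isometry on symmetric tensors, and $p_\nu-p=\sum_{k\ge1}J_k(\Delta_k(\nu))$ is an orthogonal expansion. Hypercontractivity states that $\|J_kF\|_q\le(q-1)^{k/2}\|F\|$ for $q\ge2$ (Janson, 1997). Hence

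$$\|\Delta_k\|^2=\mu[J_k(\Delta_k)(p_\nu-p)]\le h(\nu)\,\|J_k\Delta_k\|_4\,\|\sqrt{p_\nu}+\sqrt p\|_4,$$

which gives

$$\|\Delta_k(\nu)\|\le C^kh(\nu).\tag{4.2}$$

For $\mathbf j=(j_1,\dots,j_k)$, the block $H_{j_1}\otimes\dots\otimes H_{j_k}$ has dimension $D=2^{|\mathbf j|}$, where $|\mathbf j|:=\sum j_l$. Let $A_i$ represent the functional $F\mapsto J_k(F)(x_i)/p(x_i)$ on this block, and put $Y_{\mathbf j}:=n^{-1/2}\sum_i\epsilon_iA_i$. Hypercontractivity and Lemma 2.2 give, with $\sigma=C^k$,

$$\frac1n\sum_iE\langle A_i,F\rangle^2\le\sigma^2\|F\|^2,\qquad\frac1n\sum_iE\|A_i\|^4\le\sigma^4D^2.$$

In particular, $E\|Y_{\mathbf j}\|\le\sigma\sqrt D$.

The component of $\theta^{\otimes k}$ in the block is a product tensor of norm at most $B^kD^{-s}$. Since $s>1/2$, the block expansion of $p_\theta$ converges uniformly on $\Theta$ almost surely. So $\sqrt n$ times the left side of (4.1) is at most $\sum_{k,\mathbf j}U_{\mathbf j}$, where

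$$U_{\mathbf j}:=E\sup_{h(\nu)\le\delta}|\langle Y_{\mathbf j},\Delta_k(\nu)\rangle|.$$

Every block satisfies $U_{\mathbf j}\le C^k(k!)^{-1/2}D^{1/2-s}$. The blocks with $D>n^2$ therefore contribute at most

$$n^{1/2-s}\sum_kC^k(k!)^{-1/2}\sum_{\mathbf j}2^{(1/2-s)|\mathbf j|/2}\le Cn^{1/2-s}\le C\delta^{1-1/(2s)}.$$

For the other blocks we use the product structure. Put $m:=|\mathbf j|-\max_lj_l$. Split the indices $j_l$ into two groups whose sums differ by at most $\max_lj_l$. Tensors in the block then become $d_1\times d_2$ matrices with $d_1,d_2\ge2^{m/2}$, and product tensors have rank one.

The averages $Q:=n^{-1}\sum EA_iA_i^\top$ and $Q':=n^{-1}\sum EA_i^\top A_i$ have operator norms at most $\sigma^2d_2$ and $\sigma^2d_1$. Expand the fourth moment over the signs, and bound the crossing term by $\operatorname{tr}(A_iA_l^\top A_iA_l^\top)\le\|A_iA_l^\top\|^2$. This gives

$$E\operatorname{tr}\big[(Y_{\mathbf j}Y_{\mathbf j}^\top)^2\big]\le\operatorname{tr}Q^2+2\operatorname{tr}Q'^2+\frac{\sigma^4D^2}n\le\sigma^4D^2\Big(\frac1{d_1}+\frac2{d_2}+\frac1n\Big).$$

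When $D\le n^2$, the expected operator norm of $Y_{\mathbf j}$ is thus at most $2\sigma\sqrt D\,2^{-m/8}$. Combining this with (4.2),

$$U_{\mathbf j}\le C^k\min\big\{\delta\,2^{|\mathbf j|/2},\ (k!)^{-1/2}2^{-m/8}\,2^{(1/2-s)|\mathbf j|}\big\}.$$

Fix the position of a largest index and the values of the other indices. Summing over the largest index gives at most

$$C^k\delta^{1-1/(2s)}(k!)^{-1/(4s)}2^{-m/(16s)}.$$

Summing over the other indices and the position costs a factor $C^k$. The resulting series in $k$ converges, which proves (4.1).

Finally, $\rho(\delta_\theta,\delta_\eta)$ is comparable to $\|\theta-\eta\|$ on bounded sets. The classical lower bound $c\varepsilon_n$ for estimating a single shift in $\Theta^s$ (see Tsybakov, 2009) therefore applies to every estimator of $\bar\omega$. □

**Proof of (b).** Let $u_n$ be the largest distance from a point of $\Theta^s$ to the closed convex hull of $\Theta_n$. That hull contains the mean of $\hat\nu$, so by Lemma 2.2 the maximum error is at least $cu_n^3$. Put $d:=\lceil(4\ln n)^{2/(1-2s)}\rceil$. If $u_n>d^{-s}/2$, the assertion follows.

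Otherwise, use the fact that $\Theta^s$ contains the ball of radius $d^{-s}$ in the first $d$ coordinates. It gives $\sup_{\Theta_n}\langle\theta,y\rangle\ge d^{-s}\|y\|/2$ for all $y\in\Re^d$. By Jensen's inequality, $w(\Theta_n)\ge d^{1/2-s}/4\ge\ln n$. Also, $\Theta_n$ has diameter at least $2-2u_n\ge1$. Theorem 3.1(b) now bounds the maximum error below by a positive constant. □

## 5. Parameter sets of arbitrary diameter

With no bound on the diameter, the ratio $M/p$ takes the place of $e^w$, at the cost of a logarithmic factor.

**Theorem 5.1.** *Let $\Theta$ be a compact GC set or a closed subset of some $\Re^d$. There is an absolute constant $C$ such that, for all $n\ge3$, all $K\ge1$ and all mixing sequences,*

$$E\rho(\hat\nu,\bar\omega)^2\le C\Big[P\{M>Kp\}+\Big(\frac{K\ln^3n}n\Big)^{1/4}\Big].$$

**Proof.** All constants are absolute. Put $\ell:=\ln n$, $\beta:=P\{M>Kp\}$ and $\tau:=(K\ell^3/n)^{1/4}$. We may assume that $\tau$ is small, and in particular that $K\le n$.

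Call $\eta\in\Theta$ *regular* if $P_\eta\{M\le n^2p_\eta\}\ge1/2$. In the representation (2.1), let $\chi_i$ indicate that $\theta_i$ is regular and $M(x_i)\le Kp(x_i)$. The event $p(x_i)>np_{\theta_i}(x_i)$ has probability at most $1/n$. So the average probability that $\chi_i=0$ is at most $3\beta+2/n$. Define

$$f_{\theta,i}:=\chi_i\frac{p_\theta(x_i)}{p(x_i)}\in[0,K],\qquad F:=\sup_\theta\frac1n\sum_if_{\theta,i},\qquad S:=E\sup_\theta\Big|\frac1n\sum_i\epsilon_if_{\theta,i}\Big|.$$

Lemma 2.1, symmetrization and contraction give

$$Eh(\hat\nu)^2\le C(\beta+n^{-1/2}+S),\qquad EF\le1+2S.$$

It remains to prove $S\le C\tau$. In the next two steps we condition on $\theta_1,\dots,\theta_n$.

*Step 1: distant shifts fit at most one observation.* For regular $\eta$, concentration gives

$$w(\{\theta\in\Theta:\|\theta-\eta\|\le a\})\le2\ell+a^2/2+2a.\tag{5.1}$$

Take $i\ne j$ with $\theta_i,\theta_j$ regular. For positive integers $a,b$, put $u^2:=a^2+b^2$, and consider the shifts with $\|\theta-\theta_i\|\in[a-1,a]$ and $\|\theta-\theta_j\|\in[b-1,b]$. On this set,

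$$\ln\frac{p_\theta(x_i)p_\theta(x_j)}{p_{\theta_i}(x_i)p_{\theta_j}(x_j)}\le z_i(\theta-\theta_i)+z_j(\theta-\theta_j)-u^2/2+2u.$$

The Gaussian process on the right has variances at most $u^2$. By (5.1), its expected supremum is at most $\sqrt2(2\ell+u^2/4+2u)$. Let $r:=C_1\sqrt\ell$ with $C_1$ large. For $u\ge r$, the left side reaches $-4\ell$ somewhere on the set with probability at most $e^{-u^2/128}$. These probabilities, summed over all such $a,b,i,j$, total at most $n^{-2}$.

Let $I_\theta:=\{i:f_{\theta,i}\ge1/n\}$. Membership in $I_\theta$ implies $p_\theta(x_i)\ge n^{-2}p_{\theta_i}(x_i)$. So, outside the exceptional event, every $\theta$ either has $|I_\theta|\le1$ or lies within $r$ of $\theta_i$ for all $i\in I_\theta$.

*Step 2: nearby shifts are controlled by a net.* For regular $\theta_i$, the set $T_i:=\{\theta\in\Theta:\|\theta-\theta_i\|\le r\}$ has width at most $C\ell$. Put $\delta:=c_1\tau/\sqrt\ell$ and $m:=\lceil C_2\ell^2/\tau^2\rceil$, with $c_1$ small and $C_2$ large. By Sudakov's inequality, $T_i$ has a $\delta$-net with at most $\exp(C\ell^3/\tau^2)$ points.

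Fix $m$ indices and a sign for each. Consider the supremum of the corresponding sum $\sum\pm z_j(\theta-\theta')$ over $\theta,\theta'\in T_i$ with $\|\theta-\theta'\|\le\delta$. Its mean is at most $C\ell\sqrt m\le m\tau/2$, so it reaches $m\tau$ with probability at most $\exp(-m\tau^2/8\delta^2)$. There are at most $n(2n)^m$ choices of $i$, indices and signs. Hence, with probability at least $1-n^{-2}$, each such pair has $|z_j(\theta-\theta')|>\tau$ for fewer than $m$ indices. For every other $j$ with $\|\theta_j-\theta_i\|\le2r$,

$$|\ln p_\theta(x_j)-\ln p_{\theta'}(x_j)|\le\tau+3r\delta\le2\tau.$$

*Step 3: the bound on $S$.* On the events of Steps 1 and 2, every vector $(f_{\theta,j})_j$ is within $\ell_1$-distance $1+mK+C\tau nF$ of zero or of a vector

$$\big(f_{\theta',j}\{\|\theta_j-\theta_i\|\le2r\}\big)_j,$$

with $\theta'$ in the net of some $T_i$. There are at most $\exp(C\ell^3/\tau^2)$ such vectors, each of squared Euclidean norm at most $KnF$. By Hoeffding's maximal inequality, the expectation over the signs is at most

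$$\frac{1+mK}n+C\tau F+C\Big(\frac{KF\ell^3}{n\tau^2}\Big)^{1/2}\le C\tau(1+F).$$

The exceptional events contribute at most $2K/n^2$. Thus $S\le C\tau(1+S)$, and $S\le C\tau$ because $\tau$ is small. □

**Corollary 5.1.** *Let $\hat\nu$ be the NPMLE over all priors on $\Re^d$, where $d=d_n$. Suppose that the $\omega_i$ are supported in a ball of fixed radius. Uniformly in such mixing sequences,*

$$E\rho(\hat\nu,\bar\omega)\to\begin{cases}0&\text{if }\limsup d_n/\ln n<2,\\2&\text{if }\liminf d_n/\ln n>2.\end{cases}$$

**Proof.** Center the ball at zero. Here $M(x)=e^{\|x\|^2/2}$. In the first case, for some $\varepsilon>0$, both $M\le n^{1-2\varepsilon}$ and $p\ge n^{-\varepsilon}$ hold with $P$-probability tending to one. Apply Theorem 5.1 with $K=n^{1-\varepsilon}$.

In the second case, choose $c>0$ such that $\ln n\le(1/2-2c)d$ for large $n$. By (2.3),

$$\hat\nu_i\{\|\theta\|\le c\sqrt d\}\le n\exp\big(c\sqrt d\,\|x_i\|-\|x_i\|^2/2\big).$$

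The right side tends to zero in probability, uniformly in $i$, because $\|x_i\|^2/d\to1$. Averaging over $i$ gives $\hat\nu\{\|\theta\|\le c\sqrt d\}\to0$ in probability. The set $\{\|x\|^2>(1+c^2/2)d\}$ therefore has $P_{\hat\nu}$-measure tending to one in probability, while its $P$-measure tends to zero. □

**Remark 5.1.** The exact equivalence in Corollary 3.1 is proved only for diameters bounded away from zero and infinity. We do not claim a converse to Theorem 5.1 at each mixing distribution. The exponents in Theorem 3.1(a), Proposition 3.1, Theorem 4.1(b) and Theorem 5.1 have not been optimized. The comparison with the posterior mean concerns sample size and says nothing about computing time.
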